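# A short proof of the minimax rate for the optimal treatment value under shrinking overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a recent theorem on estimating the optimal treatment value. The data are $n\ge1$ independent and identically distributed observations with $d\ge2$ covariate cells, binary treatment and outcome, and a known overlap floor $0<\epsilon\le1/2$. The theorem states that the minimax squared-error risk has order $\min\{1,d/[n\epsilon\log(ed)]\}$, with universal constants. Our lower bound uses one explicit pair of priors and a contour shift in the fixed-sample likelihood, for all parameter values at once. Our upper bound converts Poisson counts exactly into folded Gaussian observations and applies one convolution. We also prove the risk bound for the armwise factorial estimator named in the original theorem, and the causal version under consistency and armwise exchangeability.

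## 1 Introduction

The optimal treatment value is the mean outcome obtained when every covariate cell receives its better treatment. For categorical covariates and binary treatments and outcomes, the source paper [S, Theorem 1] shows that its minimax squared-error risk has order

$$
\min\left\{1,\frac{d}{n\epsilon\log(ed)}\right\},
$$

uniformly in the sample size $n\ge1$, the cell count $d\ge2$, and the known overlap floor $0<\epsilon\le1/2$. We reprove every clause of that theorem without assuming any result of [S].

The largest saving is in the converse. The original proof builds localized Jackson packets and matches moments under a mean constraint. It then treats sparse, dense, and bounded-alphabet regimes separately, and transfers the first two from a Poisson experiment. We use two fixed priors, with densities proportional to

$$
\frac{1\pm\cos(t+10\arctan t)}{(1+t^2)^5}.
$$

Their difference is the real part of a function that decays exponentially in the upper half-plane. The likelihood grows slowly there if atom masses are parameterized by squares. Cauchy's theorem then shows that the two mixtures are close. There is no division into regimes, no Poissonization, and no polynomial approximation.

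The upper bound uses the same square-root coordinates. If $N$ is Poisson with mean $\theta^2/2$, a chi-square variable with $2N+1$ degrees of freedom has the law of $(\theta+Z)^2$, where $Z$ is standard normal. Each cell thus becomes a four-dimensional Gaussian problem, solved by a deconvolution kernel without a pilot sample or cellwise clipping.

These two arguments prove the rate. The theorem in [S] also asserts that one particular estimator attains it. Section A.4 proves that assertion and is used for nothing else.

Sections 2–6 give related work, the model, the results, the estimators, and discussion. Appendices A–C prove the lemmas, and Appendix D deduces the main results.

## 2 Related work

The closest work is [S], which contains the only other proof of the uniform-overlap theorem known to us. It attributes the fixed-overlap rate to Archive [2026]. We take from [S] the truncated-denominator extension of the target, the averaging of a capped Poisson construction, and the shape of the alternatives, in which the treated-success mass varies. Section A.4 keeps the outline of its estimator analysis, including its oscillation, coefficient, and clipping inequalities. Square-root coordinates shorten the approximation and failed-pilot calculations.

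Two nearby causal results differ in target or experiment. Zeng et al. [2024] study arm means and average effects with many discrete covariates, where there is no cellwise maximum. Koch et al. [2026, Theorem 2] estimate an optimal value with known standard errors and bounded local effects, and obtain a different logarithmic rate.

For nonsmooth functionals of discrete distributions, the standard method pairs polynomial approximation with moment matching [Jiao et al., 2015, 2018]. Jiao et al. [2018, Remark 2] already use square roots to obtain pointwise approximation bounds. In Gaussian noise, unbiased estimation of a Fourier approximation goes back to Lepski et al. [1999]. Our kernel is of the type introduced by Stefanski and Carroll [1990]. The link between the two models is the classical Poisson mixture representation of the noncentral chi-square law; see Baringhaus and Grübel [2022].

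The ingredients of our converse also have precedents. Perturbations without low frequencies are standard in deconvolution lower bounds [Fan, 1991]. Polyanskiy and Wu [2019] and Teh and Polyanskiy [2023] study Poisson mixtures by complex analysis. Comparing an estimator's means under two priors follows Cai and Low [2011]. Here we continue the normalized fixed-sample likelihood analytically in a square-root parameter, so that one pair of priors serves all $(n,d,\epsilon)$.

## 3 Observational model and causal interpretation

Throughout, $n\ge1$ and $d\ge2$ are integers, $0<\epsilon\le1/2$, and

$$
L=\log(ed),\qquad \rho=\min\left\{1,\frac d{n\epsilon L}\right\}.
$$

The letters $c,C$ denote positive universal constants that may change between occurrences. We use $1\le L\le d$ and $L^2\le4d$. Any fixed power of $L$ is at most a constant times any fixed positive power of $d$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the moduli of a vector's coordinates. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ are moment norms of random variables. Products, squares, square roots, and cosines of vectors are coordinatewise. Projection onto an interval $I$ is $\Pi_I$, and $0/0=0$.

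### 3.1 Observed experiment and loss

The observations $O_i=(X_i,A_i,Y_i)$, $1\le i\le n$, are independent with common law $\mathbb P$ on $[d]\times\{0,1\}^2$, where $[d]=\{0,\dots,d-1\}$.

**Definition 1 (Observed class, value, and risk).** Put

$$
q_{ay,x}=\mathbb P(X=x,A=a,Y=y),\qquad p_x=\sum_{a,y}q_{ay,x},\qquad \mu_{ax}=\frac{q_{a1,x}}{q_{a0,x}+q_{a1,x}}.
$$

The class $\mathcal D_{d,\epsilon}$ consists of the laws with $\epsilon\le\mathbb P(A=1\mid X=x)\le1-\epsilon$ whenever $p_x>0$. The value and the minimax risk are

$$
\Psi(\mathbb P)=\sum_xp_x\max_a\mu_{ax},\qquad
\mathfrak R_{n,d,\epsilon}=\inf_{\widehat V}\sup_{\mathbb P\in\mathcal D_{d,\epsilon}}\mathbb E_{\mathbb P}\{\widehat V-\Psi(\mathbb P)\}^2.
$$

The infimum is over all measurable real-valued functions of the sample.

### 3.2 Causal interpretation and cellwise representation

**Definition 2 (Causal class).** The class $\mathcal P_{d,\epsilon}$ consists of the laws $P$ of $(X,A,Y,Y(0),Y(1))$, with binary potential outcomes, that satisfy:

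- **(Consistency.)** $Y=Y(A)$ almost surely.
- **(Exchangeability.)** $Y(a)$ is independent of $A$ given $X$, for each $a$.
- **(Overlap.)** The law $\operatorname{Obs}(P)$ of $(X,A,Y)$ lies in $\mathcal D_{d,\epsilon}$.

The oracle value is $V^*(P)=\mathbb E_P\max_a\mathbb E_P[Y(a)\mid X]$.

**Definition 3 (Cell functions).** For $v=(v_{ay})\in[0,\infty)^4$, let

$$
s_a(v)=v_{a0}+v_{a1},\qquad s(v)=s_0(v)+s_1(v),\qquad D_a(v)=\max\{s_a(v),\epsilon s(v)\}.
$$

Define

$$
F(v)=s(v)\max_a\frac{v_{a1}}{D_a(v)},\qquad f(\theta)=F(\theta^2)\quad(\theta\in\mathbb R^4).
$$

The function $F$ is the extension used in [S]. It is homogeneous of degree one.

**Proposition 1 (Identification and representation).** The map $\operatorname{Obs}$ sends $\mathcal P_{d,\epsilon}$ onto $\mathcal D_{d,\epsilon}$, and $V^*(P)=\Psi(\operatorname{Obs}(P))$ on $\mathcal P_{d,\epsilon}$. For $\mathbb P\in\mathcal D_{d,\epsilon}$, writing $q_x=(q_{ay,x})_{a,y}$, we have $\Psi(\mathbb P)=\sum_xF(q_x)$.

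## 4 Minimax rates and consistency

Section 5 defines two deterministic estimators. The Gaussian estimator is $\widehat V^{\rm G}$, and the armwise factorial estimator of [S] is $\widehat V^{\rm AF}$.

**Theorem 1 (Matched risk bounds).** There are universal constants $0<c_*\le C_*<\infty$ and universal tuning constants $H_0,\kappa,D_0$ for $\widehat V^{\rm AF}$ such that the following holds for every:

- **(Sample size.)** Integer $n\ge1$.
- **(Alphabet size.)** Integer $d\ge2$.
- **(Overlap.)** Known floor $0<\epsilon\le1/2$.

For both $\widehat V=\widehat V^{\rm G}$ and $\widehat V=\widehat V^{\rm AF}$,

$$
c_*\rho\le\mathfrak R_{n,d,\epsilon}\le\sup_{\mathbb P\in\mathcal D_{d,\epsilon}}\mathbb E_{\mathbb P}\{\widehat V-\Psi(\mathbb P)\}^2\le C_*\rho.
$$

The same inequalities hold for estimating $V^*(P)$ over $\mathcal P_{d,\epsilon}$ from $n$ observed units.

The case $\widehat V=\widehat V^{\rm AF}$ is Theorem 1 of [S]. The consistency criterion of that paper follows from it.

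**Theorem 2 (Consistency threshold).** Let $d_n\ge2$ be integers and let $0<\epsilon_n\le1/2$. Estimators that are uniformly mean-square consistent over $\mathcal D_{d_n,\epsilon_n}$ exist if and only if $d_n/[n\epsilon_n\log(ed_n)]\to0$.

## 5 Attaining estimators

Both estimators return $1/2$ when $d>n\epsilon L$. Otherwise they draw a Poisson variable $M$, independent of the data. They form cell statistics $T_x$ from the first $M$ observations and auxiliary randomness, and return

$$
\widehat V=\mathbb E\Big[\mathbf 1\{M\le n\}\,\Pi_{[0,1]}\Big(\sum_xT_x\Big)\Bigm|O_1,\dots,O_n\Big].\tag{1}
$$

The expectation integrates only $M$ and the auxiliary randomness. Hence $\widehat V$ is a deterministic function on a finite sample space. Below, $j=(a,y)$ indexes the four atoms of a cell.

**Algorithm 1 (Gaussian estimator).** Fix, once and for all, a smooth radial function $\chi:\mathbb R^4\to\mathbb R$ supported in the unit ball, with $\chi(0)=1$. Put $\Omega=\sqrt L/2$, and define the real radial Schwartz function $\mathcal K$ by

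$$
\int_{\mathbb R^4}e^{-i\xi\cdot w}\mathcal K(w)\,dw=\chi(\xi/\Omega)\,e^{|\xi|^2/2}.
$$

Draw $M\sim\operatorname{Pois}(n/2)$, and let $N_{j,x}$ be the atom counts of the first $M$ observations. Given the counts, draw independent $W_{j,x}\ge0$ such that $W_{j,x}^2$ is chi-square with $2N_{j,x}+1$ degrees of freedom. Apply (1) with

$$
T_x=(f*\mathcal K)(W_x)/n.
$$

Next we restate the estimator of [S], with $H_0=2$ and $D_0=2$. Its empirical branch, reserved for $d<D_0$, then never occurs. We multiply its atom masses by $m=n/8$ and divide by $m$ at the end. By homogeneity of $F$, this leaves the estimator unchanged.

**Algorithm 2 (Armwise factorial estimator of [S]).** Put $K=\max\{2,\lfloor\kappa L\rfloor\}$. Draw $M\sim\operatorname{Pois}(n/4)$. Split the first $M$ observations by independent fair coins into pilot counts $N'_{j,x}$ and evaluation counts $N_{j,x}$. In each cell, with $x$ suppressed, proceed as follows.

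1. *Localize.* Set
$$
w_j=2\big(\sqrt{N'_jL}+L\big),\qquad \ell_j=(N'_j-w_j)_+,\qquad u_j=N'_j+w_j.
$$
The rectangle $Q=\prod_j[\ell_j,u_j]$ has center $b=(u+\ell)/2$ and radii $r=(u-\ell)/2$.

2. *Approximate.* Let $J_K$ be the probability density on $[-\pi,\pi]$ proportional to $\{\sin(Kt/2)/\sin(t/2)\}^4$. It is an even trigonometric polynomial of degree $2K-2$. Thus
$$
F_K(b+r\cos\vartheta)=\int_{[-\pi,\pi]^4}F\big(b+r\cos(\vartheta+t)\big)\prod_jJ_K(t_j)\,dt
$$
defines a polynomial of degree at most $2K-2$ in each variable. Write
$$
F_K(v)=F(b)+\sum_\alpha\beta_\alpha\prod_j\Big(\frac{v_j-b_j}{r_j}\Big)^{\alpha_j}.
$$

3. *Estimate the polynomial.* With $(N)_l=N(N-1)\cdots(N-l+1)$, set
$$
U_{j,k}=\sum_{l=0}^k\binom kl(-b_j)^{k-l}(N_j)_l,\qquad
\widehat F=F(b)+\sum_\alpha\beta_\alpha\prod_j\frac{U_{j,\alpha_j}}{r_j^{\alpha_j}}.
$$

4. *Clip.* With $R_a=r_{a0}+r_{a1}$, set
$$
S=2\sum_a\Big(1+\frac{s(b)}{D_a(b)}\Big)R_a,\qquad
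T=\Pi_{[F(b)-d^{1/4}S,\;F(b)+d^{1/4}S]}(\widehat F).
$$

Apply (1) with $T_x=T/m$.

**Theorem 3 (Uniform upper bound).** There are universal $C<\infty$ and $\kappa\in(0,1]$ such that both estimators have squared-error risk at most $C\rho$, for all admissible $n,d,\epsilon$ and all $\mathbb P\in\mathcal D_{d,\epsilon}$.

## 6 Discussion and open questions

The Gaussian reduction explains the logarithm. In square-root coordinates the noise has unit scale. Recovering frequencies up to $\Omega$ divides the bias by $\Omega$ and multiplies the variance by at most $e^{C\Omega^2}$. Summing over $d$ independent cells absorbs a small power of $d$ in the variance, which permits $\Omega$ of order $\sqrt L$.

### 6.1 Limitations and future work

The estimators use the floor $\epsilon$, and we make no claim about the cost of computing (1). The proof gives the order of the risk and leaves open the leading-constant question in [S, Remark 1]. It bypasses the auxiliary weighted-approximation results of [S] and does not reprove them.

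# Appendices

## A Upper-bound lemmas

Fix $\mathbb P\in\mathcal D_{d,\epsilon}$. Extend the sample to an infinite independent sequence, so that $T_x$ is also defined when $M>n$. Poisson splitting makes all counts independent Poisson variables, with means $nq_{j,x}/2$ in Algorithm 1 and $mq_{j,x}$ in Algorithm 2. In either algorithm the $T_x$ are therefore independent.

### A.1 Sensitivity in square-root coordinates

**Lemma 1 (Square-root modulus).** For $\theta,w\in\mathbb R^4$,

$$
|f(\theta+w)-f(\theta)|\le6\epsilon^{-1/2}|\theta||w|+|w|^2.
$$

*Proof.* If $0\le\alpha\le\beta$ and $0\le\alpha'\le\beta'$, then

$$
\beta\Big|\frac{\alpha'}{\beta'}-\frac\alpha\beta\Big|
=\Big|(\alpha'-\alpha)-\frac{\alpha'}{\beta'}(\beta'-\beta)\Big|
\le|\alpha'-\alpha|+|\beta'-\beta|.\tag{2}
$$

Write $f(\theta)=|\theta|^2\max_ag_a(\theta)^2$, where

$$
g_a(\theta)=\frac{|\theta_{a1}|}{\max\{|(\theta_{a0},\theta_{a1})|,\sqrt\epsilon\,|\theta|\}}\in[0,1].
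$$

The numerator and denominator are 1-Lipschitz. So (2) gives $\sqrt\epsilon\,|\theta|\,|g_a(\theta+w)-g_a(\theta)|\le2|w|$. Hence

$$
\begin{aligned}
|f(\theta+w)-f(\theta)|
&\le\big||\theta+w|^2-|\theta|^2\big|+2|\theta|^2\max_a|g_a(\theta+w)-g_a(\theta)|\\
&\le2|\theta||w|+|w|^2+4\epsilon^{-1/2}|\theta||w|.\qquad\square
\end{aligned}
$$

### A.2 From cell errors to risk

Define the error scale of a cell by

$$
\eta_x=\sqrt{\frac{p_x}{n\epsilon L}}+\frac1{n\epsilon L}.
$$

**Lemma 2 (Aggregation).** Suppose that $d\le n\epsilon L$ and that the statistics of either algorithm satisfy, for every $x$,

$$
|\mathbb ET_x-F(q_x)|\le C\eta_x,\qquad \operatorname{Var}T_x\le Cd\,\eta_x^2.\tag{3}
$$

Then the estimator (1) has risk at most $C\rho$.

*Proof.* Independence and Cauchy–Schwarz give

$$
\mathbb E\Big(\sum_xT_x-\Psi(\mathbb P)\Big)^2\le Cd\sum_x\eta_x^2\le C(\rho+\rho^2)\le C\rho.
$$

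Projection onto $[0,1]$ cannot increase the loss. The event $M>n$ adds at most its probability. Since $\mathbb EM\le n/2$, Chebyshev's inequality bounds this by $2/n\le\rho$. Conditional averaging cannot increase the risk, by Jensen's inequality. $\square$

### A.3 The Gaussian statistic

**Lemma 3 (Gaussian cell bounds).** The statistics of Algorithm 1 satisfy (3).

*Proof.* 1. *Reduction to Gaussian noise.* Put $\theta=\sqrt{nq_x}$, so that $f(\theta)=nF(q_x)$ and $|\theta|^2=np_x$. Let $Z$ be standard normal in $\mathbb R^4$. For $t\ge0$,

$$
\mathbb Ee^{-tW_{j,x}^2}=\mathbb E(1+2t)^{-N_{j,x}-1/2}
=\frac{\exp\{-t\theta_j^2/(1+2t)\}}{\sqrt{1+2t}}
=\mathbb Ee^{-t(\theta_j+Z_j)^2}.
$$

By independence, $W_x$ has the law of $(|\theta_j+Z_j|)_j$. The function $f*\mathcal K$ is even in each coordinate. Thus $nT_x$ has the law of $(f*\mathcal K)(\theta+Z)$. All integrals below converge absolutely, because $f$ grows at most quadratically.

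2. *Bias.* Let $\varphi$ be the density of $Z$, and let $\mathcal K_0$ be the fixed Schwartz function with Fourier transform $\chi$. Comparing Fourier transforms gives $(\mathcal K*\varphi)(w)=\Omega^4\mathcal K_0(\Omega w)$. Since $\int\mathcal K_0=1$, Lemma 1 yields

$$
|n\mathbb ET_x-f(\theta)|
\le\int|f(\theta-w/\Omega)-f(\theta)|\,|\mathcal K_0(w)|\,dw
\le C\Big(\frac{|\theta|}{\sqrt{\epsilon L}}+\frac1L\Big)\le Cn\eta_x.
$$

3. *Variance.* The Fourier transform of $\mathcal K$ is supported in a ball of radius $\Omega\ge1/2$. Its derivatives of order at most eight are bounded by $C\Omega^8e^{\Omega^2/2}$. Apply $(1-\nabla^2)^4$ to it and invert the transform:

$$
(1+|w|^2)^4|\mathcal K(w)|\le C\Omega^{12}e^{\Omega^2/2}\le Ce^{\Omega^2}\le Cd^{1/4}.
$$

It follows that $\int(1+|w|^2)|\mathcal K(w)|\,dw\le Cd^{1/4}$. Since $\int\mathcal K=1$, Lemma 1 gives

$$
|(f*\mathcal K)(\theta+Z)-f(\theta)|\le Cd^{1/4}\big(1+|\theta|/\sqrt\epsilon\big)(1+|Z|^2).
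$$

Therefore $\operatorname{Var}T_x\le Cd^{1/2}L^2\eta_x^2\le Cd\,\eta_x^2$. $\square$

### A.4 The armwise factorial statistic

This subsection is needed only for the assertion about $\widehat V^{\rm AF}$.

**Lemma 4 (Factorial cell bounds).** For a universal $\kappa\in(0,1]$, the statistics of Algorithm 2 satisfy (3).

*Proof.* Fix a cell and put

$$
\lambda=mq_x,\qquad \eta=\sqrt{\frac{s(\lambda)}{\epsilon L}}+\frac1{\epsilon L}\le Cm\eta_x.
$$

It suffices to prove $|\mathbb ET-F(\lambda)|\le C\eta$ and $\operatorname{Var}T\le Cd\eta^2$.

1. *Geometry of the rectangle.* We have $w_j/2\le r_j\le w_j$ and $u_j=(\sqrt{N'_j}+\sqrt L)^2+L$. Hence

$$
\tfrac12Lu_j\le r_j^2\le4Lu_j,\qquad \sqrt{u_j}-\sqrt{\ell_j}\le2r_j/\sqrt{u_j}\le4\sqrt L.\tag{4}
$$

Since $u_j\le2b_j$, this gives $R_a\le C\sqrt{LD_a(b)}$. With $\epsilon s(b)\le D_a(b)\le s(b)$, we obtain

$$
0<S\le C\sqrt{L/\epsilon}\;|\sqrt b|.\tag{5}
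$$

Put $R=R_0+R_1$. For $v\in Q$ we have $|D_a(v)-D_a(b)|\le R_a+\epsilon R$. By (2),

$$
|F(v)-F(b)|\le R+s(b)\max_a\frac{2R_a+\epsilon R}{D_a(b)}\le S.
$$

The polynomial $F_K$ averages values of $F$ on $Q$, so also $|F_K-F(b)|\le S$ on $Q$.

2. *Pilot error and variance.* The Poisson Chernoff exponent at level $k\ge0$ satisfies

$$
k\log(k/\lambda_j)-k+\lambda_j\ge(\sqrt k-\sqrt{\lambda_j})^2,
$$

by $\log z\le z-1$ at $z=\sqrt{\lambda_j/k}$, and by continuity at $k=0$. Consequently,

$$
\Pr\big\{|\sqrt{N'_j}-\sqrt{\lambda_j}|>t\big\}\le2e^{-t^2}\qquad(t\ge0).\tag{6}
$$

This is trivially true if $\lambda_j=0$. When $|\sqrt{N'_j}-\sqrt{\lambda_j}|\le\sqrt L$, we have $|N'_j-\lambda_j|\le w_j$. Thus the event $\mathcal G=\{\lambda\in Q\}$ satisfies $\Pr(\mathcal G^c)\le8e^{-L}$.

Both $b$ and $N'$ lie in $Q$. By (4) and (6), $\big\||\sqrt b-\sqrt\lambda|\big\|_4\le C\sqrt L$. Lemma 1 and (5) now give

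$$
\|S\|_2+\|F(b)-F(\lambda)\|_2\le C\epsilon^{-1/2}\big(\sqrt{Ls(\lambda)}+L\big)\le CL^2\eta.
$$

Because $|T-F(b)|\le d^{1/4}S$,

$$
\|T-F(\lambda)\|_2\le Cd^{1/4}L^2\eta.\tag{7}
$$

This proves the variance bound.

3. *Clipping bias.* Condition on a pilot in $\mathcal G$, and write $\mathbb E'$ for conditional expectation. Since $\mathbb E'(N_j)_l=\lambda_j^l$, we have $\mathbb E'\widehat F=F_K(\lambda)$.

Expand $F_K-F(b)$ in products of Chebyshev polynomials on $Q$. There are at most $(2K)^4$ coefficients, and cosine orthogonality bounds each by $16S$. By the three-term recurrence, the monomial coefficients of the degree-$k$ Chebyshev polynomial have absolute sum at most $3^k$. Hence $\sum_\alpha|\beta_\alpha|\le e^{CK}S$.

For complex $\zeta$,

$$
\sum_{k\ge0}U_{j,k}\frac{\zeta^k}{k!}=(1+\zeta)^{N_j}e^{-b_j\zeta},\qquad
\mathbb E'\big|(1+\zeta)^{N_j}e^{-b_j\zeta}\big|^2=e^{2(\lambda_j-b_j)\operatorname{Re}\zeta+\lambda_j|\zeta|^2}.
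$$

Let $1\le k\le2K$, and note that $2K\le4L$ because $\kappa\le1$. Parseval's identity on the circle $|\zeta|=k/r_j$, together with $k!\le k^k$ and (4), gives

$$
\mathbb E'(U_{j,k}/r_j^k)^2\le\exp(2k+2k^2/L)\le e^{20K}.
$$

By independence of the four counts and Minkowski's inequality,

$$
\mathbb E'(\widehat F-F(b))^2\le e^{C_1K}S^2,
$$

where $C_1\ge1$ is universal and does not depend on $\kappa$. Fix $\kappa=1/(8C_1)$, so that $e^{C_1K}\le Cd^{1/8}$. Projection satisfies $|T-\widehat F|\le(\widehat F-F(b))^2/(d^{1/4}S)$. Therefore

$$
|\mathbb E'T-F_K(\lambda)|\le Cd^{-1/8}S\quad\text{on }\mathcal G.\tag{8}
$$

4. *Approximation bias.* The unnormalized Jackson kernel is at most $\min\{K,\pi/|t|\}^4$. It is at least $(2K/\pi)^4$ when $|t|\le\pi/K$. Hence $\int t^2J_K(t)\,dt\le C/K^2$. Moreover,

$$
\sqrt{b_j+r_j\cos t}=\tfrac12\Big|\big(\sqrt{u_j}+\sqrt{\ell_j}\big)+\big(\sqrt{u_j}-\sqrt{\ell_j}\big)e^{it}\Big|
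$$

is $2\sqrt L$-Lipschitz in $t$, by (4). On $\mathcal G$, write $\lambda=b+r\cos\vartheta$ and apply Lemma 1 at $\theta=\sqrt\lambda$ inside the integral defining $F_K$. Since $K\ge\kappa L/2$,

$$
|F_K(\lambda)-F(\lambda)|\le C\Big(\frac{\sqrt{Ls(\lambda)/\epsilon}}K+\frac L{K^2}\Big)\le C\eta.\tag{9}
$$

5. *Total bias.* Use (8) and (9) on $\mathcal G$. On $\mathcal G^c$, use Cauchy–Schwarz and (7). This gives

$$
|\mathbb ET-F(\lambda)|\le C\eta\,\big(1+d^{-1/8}L^2+d^{-1/4}L^2\big)\le C\eta.\qquad\square
$$

## B Two oscillating priors

Define

$$
G(\zeta)=\frac{c_0\,e^{i\zeta}}{(1-i\zeta)^{10}},\qquad c_0^{-1}=\int_{\mathbb R}(1+t^2)^{-5}\,dt.
$$

On the real line, let $\nu_0$ have density $|G|+\operatorname{Re}G$, and let $\nu_1$ have density $|G|-\operatorname{Re}G$. Neither depends on $n$, $d$, or $\epsilon$.

**Lemma 5 (Cancellation and separation).** Both $\nu_0$ and $\nu_1$ are probability measures with finite eighth moments. They have the following properties.

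- **(Cancellation.)** Let $H$ be a finite vector of functions that are holomorphic near the strip $0\le\operatorname{Im}\zeta\le y$ and real on $\mathbb R$. If $\|H\|_1\le B$ on the strip, then
$$
\Big\|\int H\,d(\nu_1-\nu_0)\Big\|_1\le2Be^{-y}.
$$
- **(Separation.)** The constant $\Delta=\int t_+\,d(\nu_1-\nu_0)(t)$ is positive.

*Proof.* The only pole of $G$ is at $-i$. For $\zeta=t+iv$ with $v\ge0$,

$$
|G(\zeta)|\le c_0e^{-v}(1+|\zeta|^2)^{-5}\le e^{-v}|G(t)|.
$$

This decay allows us to shift the contour by Cauchy's theorem. Since $\int|G|=1$,

$$
\Big\|\int H(t)G(t)\,dt\Big\|_1=\Big\|\int H(t+iy)G(t+iy)\,dt\Big\|_1\le Be^{-y}.
$$

Taking real parts proves cancellation. Taking $H=1$ and $y\to\infty$ shows that $\int G=0$, so both nonnegative densities integrate to one. They are $O(|t|^{-10})$, so their eighth moments are finite.

The same decay allows us to rotate the positive real axis onto the positive imaginary axis:

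$$
\Delta=-2\operatorname{Re}\int_0^\infty tG(t)\,dt
=2c_0\int_0^\infty\frac{ve^{-v}}{(1+v)^{10}}\,dv>0.\qquad\square
$$

## C Statistical lower bound

Let $0<\gamma\le1/6$ be a constant to be chosen, and put $h=\gamma\sqrt\rho$. Constants denoted by $C$ do not depend on $\gamma$.

**Definition 4 (Alternatives).** For $t\in\mathbb R^d$, put $z_x=(1+ht_x)^2$ and

$$
\tilde q_{11,x}=\epsilon z_x,\qquad \tilde q_{10,x}=\epsilon,\qquad
\tilde q_{00,x}=\tilde q_{01,x}=\frac{1-\epsilon+\epsilon z_x}2.
$$

These masses sum to $\Sigma=\sum_x(1+2\epsilon z_x)\ge d$. Let $\mathbb P_t=\tilde q/\Sigma$.

The propensity in cell $x$ is $\epsilon(1+z_x)/(1+2\epsilon z_x)$, which lies in $[\epsilon,1/2]$. Hence $\mathbb P_t\in\mathcal D_{d,\epsilon}$ for every $t$. For $k\in\{0,1\}$, define the mixture

$$
\mathbb Q_k=\int\mathbb P_t^{\otimes n}\,d\nu_k^{\otimes d}(t).
$$

**Lemma 6 (Closeness of the mixtures).** We have $\|\mathbb Q_1-\mathbb Q_0\|_1\le\tau$, where $\tau=e^{2-1/(3\gamma)}\le1$.

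*Proof.* Put $y=L/(3\gamma)$, so that $h^2y^2=\rho L^2/9\le d/2$. Fix real values for all coordinates of $t$ except $t_x$. Let $t_x$ be complex, with imaginary part $v\in[0,y]$. Then

$$
\operatorname{Re}z_x\ge-h^2v^2,\qquad |z_x|=\operatorname{Re}z_x+2h^2v^2.
$$

The first relation gives $\operatorname{Re}\Sigma\ge d/2$. So $\mathbb P_t$ is holomorphic in $t_x$ near this strip.

Every unnormalized mass has the form $\alpha+\beta z_x$ with $\alpha,\beta\ge0$, and the coefficients $\beta$ sum to $2\epsilon$. The second relation therefore gives

$$
\|\mathbb P_t\|_1\le\frac{\operatorname{Re}\Sigma+4\epsilon h^2v^2}{|\Sigma|}
\le1+\frac{8\epsilon h^2y^2}d\le1+\frac Ln.
$$

Thus $\|\mathbb P_t^{\otimes n}\|_1=\|\mathbb P_t\|_1^n\le e^L$ on the strip.

By Lemma 5, changing the prior of one coordinate from $\nu_0$ to $\nu_1$ moves the mixture by at most $2e^{L-y}$. Changing the $d$ coordinates in turn gives

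$$
\|\mathbb Q_1-\mathbb Q_0\|_1\le2de^{L-y}\le e^{2L-y}=\tau^L\le\tau.\qquad\square
$$

**Lemma 7 (Expansion of the value).** Put $\Lambda(t)=\frac h{2d}\sum_x(t_x)_+$. Under either product prior,

$$
\big\|\Psi(\mathbb P_t)-\tfrac12-\Lambda(t)\big\|_2\le Ch^2.
$$

*Proof.* The control means equal $1/2$. The treated means equal $\mu(ht_x)$, where $\mu(s)=(1+s)^2/\{1+(1+s)^2\}$. This function has bounded first and second derivatives on $\mathbb R$, and $\mu(0)=\mu'(0)=1/2$. Hence $\psi=(\mu-1/2)_+$ satisfies

$$
0\le\psi(s)\le C|s|,\qquad |\psi(s)-s_+/2|\le Cs^2.
$$

We have $\Psi(\mathbb P_t)-1/2=\sum_xp_x\psi(ht_x)$. With $\bar z$ the average of the $z_x$,

$$
|p_x-1/d|=2\epsilon|z_x-\bar z|/\Sigma\le|z_x-\bar z|/d.
$$

Consequently,

$$
\big|\Psi(\mathbb P_t)-\tfrac12-\Lambda(t)\big|\le\frac Cd\sum_x\big(h|t_x||z_x-\bar z|+h^2t_x^2\big).
$$

The finite eighth moments give $\|z_x-1\|_4\le Ch$, and hence $\|z_x-\bar z\|_4\le Ch$. Hölder's and Minkowski's inequalities finish the proof. $\square$

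**Theorem 4 (Uniform lower bound).** There is a universal $c>0$ such that $\mathfrak R_{n,d,\epsilon}\ge c\rho$ for all $n\ge1$, $d\ge2$, and $0<\epsilon\le1/2$.

## D Proofs of the main results

*Proof of Proposition 1.* Given $\mathbb P\in\mathcal D_{d,\epsilon}$, draw $X$ with masses $p_x$. Given $X=x$, draw $A,Y(0),Y(1)$ independently, as Bernoulli variables with means $\mathbb P(A=1\mid X=x)$, $\mu_{0x}$, and $\mu_{1x}$. Setting $Y=Y(A)$ produces a law in $\mathcal P_{d,\epsilon}$ with observed marginal $\mathbb P$.

For any $P\in\mathcal P_{d,\epsilon}$, both arms of an occupied cell have positive mass. Exchangeability and consistency then give

$$
\mathbb E[Y(a)\mid X=x]=\mathbb E[Y(a)\mid X=x,A=a]=\mu_{ax}.
$$

This identifies the value. Finally, overlap gives $D_a(q_x)=s_a(q_x)$, so $F(q_x)=p_x\max_a\mu_{ax}$. Both sides vanish in a null cell. $\square$

*Proof of Theorem 1.* The observed inequalities are Theorems 3 and 4, proved below. By Proposition 1, every estimator has the same worst-case risk in the causal and observed problems. $\square$

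*Proof of Theorem 2.* By Theorem 1, uniformly consistent estimators exist exactly when $\min\{1,d_n/[n\epsilon_n\log(ed_n)]\}\to0$. This is equivalent to the stated condition. $\square$

*Proof of Theorem 3.* If $d>n\epsilon L$, then $\rho=1$ and the constant $1/2$ has risk at most $1/4$. Otherwise apply Lemma 2, using Lemma 3 for $\widehat V^{\rm G}$ and Lemma 4 for $\widehat V^{\rm AF}$. $\square$

*Proof of Theorem 4.* Let $\widehat V$ have worst-case risk $\delta^2$, with $\delta\ge0$, and put $U=\widehat V-1/2$. Write $\mathbb E_k$ for expectation when $t\sim\nu_k^{\otimes d}$ and the sample is drawn from $\mathbb P_t$. Under both joint laws, Lemma 7 and $\|\Lambda\|_2\le Ch$ give

$$
\|U-\Lambda\|_2\le\delta+Ch^2,\qquad \|U\|_2\le\delta+Ch.
$$

By Lemma 5, $\mathbb E_1\Lambda-\mathbb E_0\Lambda=\Delta h/2$. Hence

$$
\mathbb E_1U-\mathbb E_0U\ge\Delta h/2-2\delta-Ch^2.
$$

On the other hand, $U$ depends only on the sample. Cauchy–Schwarz and Lemma 6 give

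$$
\mathbb E_1U-\mathbb E_0U
\le(\mathbb E_0U^2+\mathbb E_1U^2)^{1/2}\,\|\mathbb Q_1-\mathbb Q_0\|_1^{1/2}
\le\sqrt{2\tau}\,(\delta+Ch).
$$

Since $h\le\gamma$ and $\tau\le1$, these two bounds imply

$$
\Delta h/2\le4\delta+Ch(\gamma+\sqrt\tau).
$$

As $\gamma\to0$, $\tau=e^{2-1/(3\gamma)}$ tends to zero. Fix a universal $\gamma$ for which $C(\gamma+\sqrt\tau)\le\Delta/4$. Then $\delta\ge\Delta h/16$, that is,

$$
\delta^2\ge(\Delta\gamma/16)^2\rho.
$$

The estimator was arbitrary, so the theorem follows. $\square$

## References

- [S] The source manuscript on the minimax risk of the observed optimal treatment value with categorical covariates and a public overlap floor. The available copy carries no title or author names.
- Archive (2026). Fixed-overlap result, Theorem 3. Cited as reported in [S].
- Baringhaus, L. and Grübel, R. (2022). Mixture representations of noncentral distributions. arXiv:2206.10236.
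- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.
- Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61. arXiv:1406.6956.
- Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64. arXiv:1705.00807.
- Koch, B., Chou, W., Bibaut, A. and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
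- Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.
- Teh, A. and Polyanskiy, Y. (2023). Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
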